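# ON OVERFITTING AVOIDANCE AS A BIAS TOWARDS PARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parity is the standard example of a target function which defeats nearest neighbor algorithms, and on which overfitting avoidance does harm. Wolpert (1993) remarks that on parity the error of the K nearest neighbor algorithm often grows with the training set size m. This paper asks what that learning curve really is when there are d input bits. It proves that for every fixed odd K the curve crosses chance level at least $(1/2-o(1))d$ times. The swings are small when $K\ln(m/K)\ll d$, and run from almost always right to almost always wrong when $K\ln(m/K)\gg d$. Consequently, raising K lets the unmodified algorithm learn parity from $O(d)$ noisy examples. The sharp constant is found: without noise, error $\varepsilon$ asymptotically takes about $8.4\,d\ln(1/\varepsilon)$ examples. More generally, the parity of k of the bits takes $\binom{d+1}{k}$ examples, up to a factor of order $\min(k,d+1-k)^2$.

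**Keywords:** overfitting avoidance, parity, nearest neighbors, off-training set error, learning curves, inductive bias.

## 1. Introduction

Schaffer (1993) used the parity function, whose decision tree is as large as possible, to show that overfitting avoidance can degrade generalization. In analyzing that experiment, Wolpert (1993) points out that parity troubles local algorithms too. His example is the K nearest neighbor algorithm with K fixed and small, whose off-training set error on parity often rises as examples are added. The algorithm he exhibits which does well on parity is the one that guesses parity whatever the data.

This suggests two questions. Does the error keep rising when the input space is large? And what happens if one increases K, which is how one avoids overfitting with nearest neighbors? Since flipping any bit flips the parity, one would expect averaging over more neighbors to erase whatever signal there was.

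The current paper shows that the error oscillates, and that averaging over more neighbors amplifies the oscillation. For example, let the nearest half of the training set vote, and let m be a large multiple of d. If $d\equiv1\pmod 4$, the resulting hypothesis is close to parity. If $d\equiv3\pmod4$, it is close to the negation of parity. Intuitively, the reason is that a Hamming ball of even radius cannot tell the parity of the input bits from one more input bit.

The results I know of on local algorithms and parity mostly concern exact representation. With prototypes on the hypercube, the single nearest neighbor rule needs all $2^d$ of them (Hajnal et al., 2022), and a Gaussian kernel machine needs at least $2^{d-1}$ (Bengio et al., 2005). Large K is known to add representational power when the prototypes are placed by design (DiCicco et al., 2024). Here they are random and noisy.

The closest positive results concern neural nets. Abbe and Boix-Adserà (2022) show that nets with random $\pm1$ initial weights can weakly learn parities of all but a few bits, and Abbe et al. (2024) strengthen this to exact learning. Their starting point, like mine, is that parity has correlation of order $d^{-1/2}$ with a majority function. In their setting gradient descent fits weights to exploit that correlation. A nearest neighbor algorithm fits nothing, and can only count a nearby example as evidence for the same label. To my knowledge neither its ability to learn parity nor its oscillating learning curve on parity has been noticed.

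Section 2 sets up the formalism. Section 3 analyzes the learning curve on parity. Section 4 finds its exact limit when m is proportional to d. Section 5 treats other target functions, and section 6 discusses the scope of the results.

## 2. The nearest neighbor formalism

Take $X=\{-1,1\}^d$, with $d\ge2$ and $n=2^d$ elements, and take outputs in $\{-1,1\}$. For a set S of coordinates write $\chi_S(x)=\prod_{i\in S}x_i$. The parity function $\chi$ is the case where S contains every coordinate.

The training set L consists of m i.i.d. uniform inputs, labeled by the target f. Each label is flipped independently with probability $z<1/2$. Write $c=1-2z$.

Given a question q, the K nearest neighbor algorithm guesses the majority label h(q) among the K examples closest to q in Hamming distance. Throughout, K is odd and at most m, and ties in distance are broken by order in L. Define
$$R=R(K,m)=P(h(q)\ne f(q)),$$
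where L is random and q is uniform. Deleting the training inputs from X changes the fraction of errors by at most m/n. So for $m<n$, Wolpert's expected off-training set error obeys
$$|E(E\mid f,m)-(z+cR)|\le m/n. \tag{1}$$
Every result about R is therefore a result about off-training set error when $m\ll n$.

Let $p_r=\binom dr2^{-d}$ and $B_r=\sum_{i\le r}p_i$. We may generate the order of L by giving the examples independent uniform tags $t\in[0,1]$. Fix q, and give an example at distance r from q the *position* $B_{r-1}+tp_r$. The positions are i.i.d. uniform on [0,1], and the K smallest belong to the K nearest neighbors.[1]

Let $T_uf(q)$ be the mean of f over examples conditioned to have position at most u. Explicitly,
$$u\,T_uf(q)=\mathbb E_x[w_u(x)f(qx)].$$
Here qx is the coordinatewise product, and $w_u(x)\in[0,1]$ is the probability that an example at qx has position at most u. The weight $w_u(x)$ depends only on the number of $-1$'s in x, and has mean u. If $|f|\le1$, then $uT_uf(q)$ is 1-Lipschitz in u. It is also linear in u between consecutive $B_r$.

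Finally, let $G(\mu)$ be the probability that a sum of K i.i.d. signs with mean $\mu$ is negative. Then $G(-\mu)=1-G(\mu)$, and
$$|G'(\mu)|=\frac K2\binom{K-1}{(K-1)/2}\Big(\frac{1-\mu^2}{4}\Big)^{(K-1)/2}\le\frac{\sqrt K}{2}. \tag{2}$$

**Lemma 1** *Let U be independent of q, with the beta distribution with parameters $(K+1,m-K)$. (Take $U=1$ if $K=m$.) Then $R=\mathbb E\,G(cf(q)T_Uf(q))$, and $\mathbb E[1/U]=m/K$.*

Proof: For each q, the $(K+1)$'th smallest position has the distribution of U. Condition on it, and on which examples lie below it. Those K examples are then i.i.d., and their labels have mean $cT_Uf(q)$. This gives the first claim. The second is a beta integral. QED.

**Lemma 2** *Fix q and let $\mu=cf(q)T_{K/m}f(q)$. If $\mu\ge0$, then $P(h(q)\ne f(q))\le2e^{-K\mu^2/8}$. If $\mu\le0$, the same bound holds for $P(h(q)=f(q))$.*

Proof: Among the examples with position at most K/m, let $N_+$ have the label f(q) and let $N_-$ have the other label. These counts are binomial, with means $K(1\pm\mu)/2$.

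Suppose $N_+>K/2>N_-$. If $N_++N_-\le K$, all of these examples vote, so more than half the votes are right. Otherwise only these examples can vote, so fewer than half the votes are wrong. Either way $h(q)=f(q)$.

For $\mu\ge0$, each of the two inequalities can fail only through a deviation of $K\mu/2$ from the mean. By the Chernoff bounds each failure has probability at most $e^{-K\mu^2/8}$. The case $\mu\le0$ is symmetric. QED.

For $|S|=k$ put $F_k(u)=\mathbb E_x[w_u(x)\chi_S(x)]$, so that $uT_u\chi_S=F_k(u)\chi_S$. Also put $a_r=\binom{d-1}{r}2^{-d}$.

**Lemma 3** *For $1\le k\le d$,*

*i) $\sum_rF_k(B_r)t^r=2^{-d}(1-t)^{k-1}(1+t)^{d-k}$. Hence $F_{d+1-k}(B_r)=(-1)^rF_k(B_r)$, $F_1(B_r)=a_r$, and $F_d(B_r)=(-1)^ra_r$;*

*ii) $|F_d(u)|\le F_1(u)\le u\sqrt{2\ln(1/u)/d}$;*

*iii) $F_k(u)^2\le2u/\binom{d+1}{k}$.*

Proof: The increments $F_k(B_r)-F_k(B_{r-1})$ have generating function $2^{-d}(1-t)^k(1+t)^{d-k}$. Dividing by $1-t$ gives the formula in (i). Replacing k with $d+1-k$ in it amounts to replacing t with $-t$.

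The first inequality in (ii) is an equality at 0 and at each $B_r$, and both $F_d$ and $F_1$ are linear in between. For the second, note that $dF_1(u)/u$ is the mean of $\sum_ix_i$ under the density $w_u/u$. By Jensen's inequality,
$$e^{tdF_1(u)/u}\le u^{-1}\,\mathbb E\,e^{t\sum_ix_i}\le u^{-1}e^{dt^2/2}.$$
Optimizing over $t>0$ gives (ii).

Parseval's identity gives $\binom dkF_k(u)^2\le\mathbb E\,w_u^2\le u$. For $k\le(d+1)/2$ we have $\binom{d+1}k\le2\binom dk$, which proves (iii) for those k. For larger k, (iii) holds at each $B_r$ by (i), and in between by convexity of the square. QED.

So the graph of $F_d$ is a zigzag with slopes $\pm1$ and corners at $(B_r,(-1)^ra_r)$. For the parity target, lemma 1 reads
$$R=\mathbb E\,G\big(cF_d(U)/U\big). \tag{3}$$

## 3. The parity experiment with nearest neighbors

The mechanism is easiest to see for the *radius r algorithm*. It takes a majority vote of all examples within distance r of q, and guesses $+1$ on a tie. Let $\tau(x)=(\chi(x),x_2,\dots,x_d)$.

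**Theorem 1** *If r is even, then for the radius r algorithm $P(E\mid f,m)=P(E\mid f\circ\tau,m)$, for every f, m and noise level. This holds for both conventional and off-training set error. In particular the error has the same distribution for parity as for the target $x_1$.*

Proof: Extend each x to $\tilde x=(x,\chi(x))$. This leaves even distances unchanged and increases odd ones by 1. So for even r, two points are within distance r exactly when their extensions are.

On extended points, $\tau$ exchanges the first and last coordinates. Hence $\tau$ is an involution of X which preserves the relation of being within distance r.[2] Applying $\tau$ to the inputs turns a training set sampled from $f\circ\tau$ into one sampled from f, and the old guess at q is the new guess at $\tau(q)$. Both errors are therefore unchanged. QED.

Thus this algorithm does not distinguish a tree with $2^d$ leaves from a tree with two. The K nearest neighbor algorithm has a random radius, which may be odd, and it uses only part of its outermost shell. The next theorem determines when the effect survives. From here through section 4 the target is parity.

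**Theorem 2** *Let $s^2=c^2K\ln(m/K)/d$.*

*i) For all K and m, $|R-1/2|\le s/\sqrt2$.*

*ii) Let $0\le r<d/2$ and $m=\lceil K/B_r\rceil$. If r is even, $R\le2e^{-s^2/256}$. If r is odd, $R\ge1-2e^{-s^2/256}$.*

Proof: By (2), (3) and lemma 3(ii),
$$|R-1/2|\le\frac{c\sqrt K}{2}\,\mathbb E\sqrt{2\ln(1/U)/d}.$$
Jensen's inequality and $\mathbb E[1/U]=m/K$ give (i).

For (ii), let $\rho_r=a_r/B_r=F_1(B_r)/B_r$. This is the mean of $1-2D/d$ given $D\le r$, where D is binomial $(d,1/2)$. So $\rho_r$ decreases with r, and $1-2r/d\le\rho_r\le1$. Comparing with $r_0=\lfloor(d-1)/2\rfloor$, for which $B_{r_0}\le1/2$, gives
$$\rho_r\ge2a_{r_0}\ge1/\sqrt{2d}. \tag{4}$$
We also have
$$B_{i+1}/B_i=1+\rho_i\,d/(i+1). \tag{5}$$

I claim that $\ln(1/B_r)\le4d\rho_r^2$. If $r<d/4$ this follows from $\rho_r>1/2$ and $B_r\ge2^{-d}$. If $r\ge d/4$, each ratio (5) with $i\ge r$ is at most $e^{4\rho_r}$. It takes at most $d/2-r\le d\rho_r/2$ steps to reach $B_{\lfloor d/2\rfloor}\ge1/2$. So $\ln(1/B_r)\le\ln2+2d\rho_r^2$, and (4) gives the claim.

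Since $B_r\le1/2$, we have $m/K\le1+1/B_r\le1/B_r^2$. Hence $s^2\le8c^2K\rho_r^2$. If $K\rho_r^2<1$ the bounds in (ii) are trivial, so assume $K\rho_r^2\ge1$. Then $u=K/m$ satisfies
$$0\le B_r-u\le B_r/m\le B_r/(2K)\le a_r/2.$$
As $F_d$ is 1-Lipschitz, $(-1)^rF_d(u)/u\ge\rho_r/2$. Lemma 2 now applies, with exponent at least $c^2K\rho_r^2/32\ge s^2/256$. QED.

**Corollary 2.1** *Let $0<\varepsilon<1/2$ and $c^2K\ge2048\ln(2/\varepsilon)$. The smallest m for which $R\le\varepsilon$ satisfies*
$$K\exp\Big[\frac{2(1/2-\varepsilon)^2\,d}{c^2K}\Big]\le m\le163K\exp\Big[\frac{256\ln(2/\varepsilon)\,d}{c^2K}\Big].$$

Proof: The lower bound is theorem 2(i). Call the exponent on the right A, so that $A\le d/8$. Let r be the largest even integer below d/2 with $B_r\le e^{-A}$.

By Hoeffding's inequality $B_i\le e^{-d/8}$ for $i\le d/4$, so r exists and exceeds $d/4-2$. Hence $d/(r+1)\le8$, and (5) gives $B_{r+2}\le81B_r$. By maximality $B_{r+2}\ge e^{-A}/2$. So $m=\lceil K/B_r\rceil$ lies between $Ke^A$ and $163Ke^A$, and theorem 2(ii) gives $R\le\varepsilon$. QED.

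For fixed accuracy and noise, then, the number of examples needed is $Ke^{\Theta(d/K)}$, up to a constant factor. It drops to a polynomial in d once K reaches order $d/\ln d$, and to a linear function when K is of order d.

**Corollary 2.2** *Let d be odd and $m=2K$. For every q, the guess h(q) equals $(-1)^{(d-1)/2}\chi(q)$ except with probability at most $2e^{-c^2m/(32d)}$. If $m\ge32d^2/c^2$, this equality holds at all q simultaneously except with probability at most $2(2/e)^d$.*

Proof: Here $K/m=1/2=B_{(d-1)/2}$. Apply lemma 2 and (4), and then a union bound over q. QED.

Schaffer's experiment had $d=5$ and $m=50$, so $K=25$ falls in the favorable case. The effect is visible even at that size. With no noise, the 25 nearest neighbor algorithm errs with probability below 0.19, given that the question is outside the training set.[3]

Part (ii) of theorem 2 is informative only when K is fairly large. However the oscillation is present for every K, including the small fixed values Wolpert had in mind.

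**Theorem 3** *Fix K and z. As m increases, both R and the expected off-training set error cross the value 1/2 at least $(1/2-o(1))d$ times.*

Proof: Let $d\to\infty$ with $r/d\to\delta\in(0,1/2)$, and put $b=(1-\delta)/\delta$. The ratio $p_{i+1}/p_i=(d-i)/(i+1)$ decreases with i, and tends to b when $i-r$ is bounded. Summing a geometric series, we get for each fixed integer i that
$$B_{r+i}/B_r\to b^i,\qquad\rho_{r+i}\to(b-1)/(b+1).$$

Let $H_b$ be the piecewise linear function on $(0,\infty)$ with corners $H_b(b^i)=(-b)^i(b-1)/(b+1)$, and let $\psi_b(v)=H_b(v)/v$. Then $\psi_b(bv)=-\psi_b(v)$. Moreover $(-1)^rF_d(vB_r)/(vB_r)\to\psi_b(v)$, locally uniformly in v.

Fix $y>0$ and take $m=\lceil y/B_r\rceil$. Then mU converges in distribution to a gamma variable W with shape $K+1$. By (3),
$$(-1)^r(1/2-R)\to A_b(y):=\mathbb E\big[1/2-G(c\,\psi_b(W/y))\big].$$

As a function of $\ln y$, $A_b$ is the convolution of a nonzero continuous periodic function with the density of $\ln W$. The characteristic function of $\ln W$ is $\Gamma(K+1+i\omega)/K!$, which has no zeros. So $A_b$ has a nonzero Fourier coefficient.[4] Since $A_b(by)=-A_b(y)$, it follows that $A_b(y)>0$ for some y.

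Fix $\eta\in(0,1/4)$. The value $A_b(y)$ is continuous in b. So we can divide the range $\eta\le\delta\le1/2-\eta$ into finitely many closed intervals, on each of which a single y makes $A_b(y)$ positive. For each r with r/d in this range, put $m_r=\lceil y/B_r\rceil$, using the y of its interval. The convergence above holds along every sequence on which r/d converges. Therefore, for all large d, $(-1)^r(1/2-R(K,m_r))$ exceeds a positive constant for all these r.

In this range $B_{r+1}/B_r$ is bounded away from 1, and y takes finitely many values. So after discarding boundedly many r near the ends of the intervals, the $m_r$ decrease strictly with r. This yields $(1/2-2\eta)d-O(1)$ crossings. Since $m_r/n\to0$ uniformly, (1) transfers them to off-training set error. Finally, $\eta$ was arbitrary. QED.

The last swing can be seen directly. Take $K=1$ and $z=0$. When m is near $n/d^{3/2}$ the nearest example is almost always at distance 2, and $R\to0$. When m is near $n/\sqrt d$ it is almost always at distance 1, and $R\to1$. The rise between the two occurs around $m=n/d$, which for $d=5$ is about six examples. This presumably explains why small experiments show a rising curve.

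## 4. Training sets of linear size

By theorem 2(i), no K does appreciably better than chance when $m\ll d$. So the critical case is $m/d\to\beta$, with $0<\beta<\infty$. In this case the error has an exact limit.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let Z and Z′ be independent standard normals. For $0<\kappa<1$ put
$$I(\kappa)=\varphi(\Phi^{-1}(\kappa)),\qquad a=I(\kappa)\sqrt{\beta/\kappa},\qquad\sigma=\sqrt{1-\kappa}.$$
Let $\Delta$ be the triangle wave of period 4a which equals $a-|v|$ for $|v|\le2a$. Define
$$\Psi(\kappa,\theta)=P\big(Z'+c\,\Delta(\theta+\sigma Z)<0\big),\qquad\gamma=\max_{0<\kappa<1}\frac{c^2I(\kappa)^2}{2\kappa\,[1+c^2(1-\kappa)]}.$$

**Theorem 4** *Let $d\to\infty$ with $m/d\to\beta$.*

*i) If $K/m\to\kappa\in(0,1)$, and $(K-mB_r)/\sqrt K\to\theta$ for some sequence of even r, then $R\to\Psi(\kappa,\theta)$.*

*ii) $\min_KR(K,m)$ converges to $R^*(\beta)=\inf_{\kappa,\theta}\Psi(\kappa,\theta)$.*

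*iii) $R^*(\beta)\le e^{-\gamma\beta}$ for every $\beta$, and $\beta^{-1}\ln R^*(\beta)\to-\gamma$ as $\beta\to\infty$.*

Proof: By the de Moivre–Laplace theorem, $\sqrt d\,a_i\to I(\kappa)$ whenever $B_i\to\kappa$. Consider the rescaled zigzag
$$\tilde F(v)=\frac m{\sqrt K}\,F_d\Big(B_r+\frac{v\sqrt K}{m}\Big).$$
It has slopes $\pm1$ and a positive corner at 0. On any bounded interval the absolute heights of its corners tend to a. So $\tilde F\to\Delta$ locally uniformly.

By the central limit theorem for the beta distribution, $V=m(U-B_r)/\sqrt K$ converges in distribution to $\theta+\sigma Z$. Hence
$$\sqrt K\,F_d(U)/U=\frac K{mU}\,\tilde F(V)$$
converges in distribution to $\Delta(\theta+\sigma Z)$. Also $G(v/\sqrt K)\to\Phi(-v)$ locally uniformly. With (3) this proves (i).

Every pair $(\kappa,\theta)$ arises in (i): choose even r with $B_r\to\kappa$, and let K be the odd integer nearest $mB_r+\theta\sqrt{\kappa m}$. Conversely, take any sequence of K's and pass to a subsequence on which $K/m\to\kappa$. If $0<\kappa<1$, the values $mB_r$ near K are spaced $O(\sqrt K)$ apart, so (i) applies along a further subsequence. If $\kappa$ is 0 or 1, then $R\to1/2$ by theorem 2(i). That value is at least $R^*(\beta)$, because $\Psi(\kappa,\theta+2a)=1-\Psi(\kappa,\theta)$. This proves (ii).

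For (iii) put $J=ca/\sqrt{1+c^2\sigma^2}$. The maximum of $J^2/2$ over $\kappa$ is $\gamma\beta$. Since $\Delta(v)\ge a-|v|$ everywhere,
$$\Psi(\kappa,0)\le2\Phi(-J)\le e^{-J^2/2}.$$
This gives the upper bound.

For the lower bound, if $a<2$ then $\Psi\ge\Phi(-2)$. So let $a\ge2$. By symmetry and periodicity we may assume $0\le\theta\le2a$. Then $\Delta(\theta+v)\le a-v$ for $0\le v\le a$, so
$$\Psi\ge P\big(0\le\sigma Z\le a,\ \ Z'+c(a-\sigma Z)<0\big).$$
The point $(Z_0,Z_0')=(c^2\sigma a,\,-ca)/(1+c^2\sigma^2)$ is at distance J from the origin. It satisfies $Z_0'+c(a-\sigma Z_0)=0$ and $0\le\sigma Z_0\le a/2$. So the event above contains the square $(Z_0,Z_0+1)\times(Z_0'-1,Z_0')$. That square has probability at least $(2\pi)^{-1}e^{-(J+\sqrt2)^2/2}$. As $J\le\sqrt{2\gamma\beta}$, this proves (iii). QED.

With no noise, numerical maximization gives $\gamma\approx0.119$, attained at $\kappa\approx0.33$. So, letting $d\to\infty$ and then $\varepsilon\to0$, about $8.4\,d\ln(1/\varepsilon)$ examples are necessary and sufficient for error $\varepsilon$. The best choice is to let about a third of them vote.

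One might object that choosing K correctly requires knowing that the target is parity. However the simplest form of cross-validation suffices, by a standard argument (Devroye et al., 1996, chapter 22).

**Corollary 4.1** *Split 2m examples into halves. Form the K nearest neighbor hypothesis from the first half for every odd $K\le m$, and output the one with the fewest mistakes on the second half. If $m/d\to\beta$, its probability of disagreeing with parity is at most $e^{-\gamma\beta}+o(1)$.*

Proof: Condition on the first half. There are at most m hypotheses. By Hoeffding's lemma, the largest amount by which a true noisy error rate exceeds its estimate has expectation at most $\sqrt{\ln m/(2m)}$. The smallest estimate has unconditional expectation at most $z+c\min_KR(K,m)$. So the probability in question is at most $\min_KR(K,m)+c^{-1}\sqrt{\ln m/(2m)}$. Now apply theorem 4. QED.

It matters that the chosen hypothesis is not retrained on all the data. With K fixed, adding about $2\beta I(\kappa)\sqrt d/\kappa$ examples shifts $\theta$ by 2a, which turns the limiting error R into $1-R$. That is a vanishing fraction of the training set.

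## 5. Other target functions

Theorem 1 suggests that tree size is the wrong measure of difficulty for these algorithms. Expand $f=\sum_S\hat f(S)\chi_S$, and define the *depth* of S to be $\min(|S|,\,d+1-|S|)$. This is the number of factors needed to write $\chi_S$ if parity counts as an input bit. Let $f_j$ be the part of f of depth j, and $f_{<j}$ the part of smaller depth.

**Theorem 5** *Let $1\le j\le(d+1)/2$.*

*i) For every f, K and m,*
$$\big|R-\mathbb E\,G(cf(q)T_Uf_{<j}(q))\big|\le c\sqrt{\frac{m}{2\binom{d+1}{j}}},$$
*where G is extended to be constant on each side of $[-1,1]$.*

*ii) There is a constant C depending only on j with the following property. For every d and m there is a K such that, for all f with $f_{<j}=0$ and all $\eta\in(0,1]$,*
$$R\le P\big(f(q)f_j(q)<\eta\big)+\frac{C}{\eta^2d}+2\exp\Big[-\frac{c^2\eta^2m}{Cd^j}\Big].$$

Proof: By Parseval's identity and lemma 3(iii), the mean square of $T_u(f-f_{<j})$ is at most $2/[u\binom{d+1}j]$. Part (i) follows from (2), lemma 1 and the Cauchy–Schwarz inequality.

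For (ii) we may assume d is large, by increasing C. By lemma 3(i), $2^dF_j(B_r)$ is a value of a Krawtchouk polynomial. The classical Hermite limit of those polynomials (Szegő, 1975, section 2.82) gives
$$d^{j/2}F_j(B_r)\to\varphi(y)\,\mathrm{He}_{j-1}(y)\quad\text{when}\quad(d-2r)/\sqrt d\to y.$$
Take y beyond every zero of the Hermite polynomial $\mathrm{He}_{j-1}$. We obtain an even r for which
$$M:=F_j(B_r)=F_{d+1-j}(B_r)\ge\alpha\,d^{-j/2},$$
where $\alpha>0$ depends only on j.

It follows that $B_rT_{B_r}f=Mf_j+\xi$, where $\xi$ has mean square at most $2/\binom{d+1}{j+1}$. By Chebyshev's inequality, $|\xi(q)|\le\eta M/2$ except with probability $O(1/(\eta^2d))$.

Choose an odd K with $|K-mB_r|\le1$, and put $u=K/m$. Consider any q with $f(q)f_j(q)\ge\eta$ and $|\xi(q)|\le\eta M/2$. If $1/m\le\eta M/4$, the Lipschitz property gives $uf(q)T_uf(q)\ge\eta M/4$. Since $K/u^2\ge m$, lemma 2 bounds the error probability at q by $2\exp[-c^2\eta^2mM^2/128]$. If $1/m>\eta M/4$, that bound exceeds 1 and holds trivially. QED.

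So with $o(d^j)$ examples, the algorithm is blind to the terms of depth j or more. With a large multiple of $d^j$ examples, it learns any target whose shallowest terms have depth j and determine its sign with a margin.

For example, it learns the majority of $x_1$, $x_2$ and $\chi(x)$ from $O(d)$ examples. It learns parity times the majority of any odd number of bits, up to $d-3$ of them, from $O(d^2)$ examples.

For a single term $\chi_S$ the analysis can be made uniform in the depth.

**Theorem 6** *Let f be the parity of k of the d bits, $1\le k\le d$, and let $j=\min(k,d+1-k)$. There is an absolute constant C such that for every m,*
$$\frac12-c\sqrt{\frac m{2\binom{d+1}k}}\ \le\ \min_KR(K,m)\ \le\ 2\exp\Big[-\frac{c^2m}{Cj^2\binom{d+1}k}\Big].$$

Proof: The lower bound is theorem 5(i), since $f_{<j}=0$.

For the upper bound write $g_r=F_k(B_r)$ for $0\le r\le d-1$, and put $M=\max_rg_r$. Choose an odd K with $|K-mB_r|\le1$ at the maximizing r. If $mM\ge2$, then $F_k(K/m)\ge M/2$, and lemma 2 gives $R\le2e^{-c^2mM^2/32}$. If $mM<2$ that bound is trivial. So it suffices to bound M from below.

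Put $N=\binom{d-1}{k-1}$ and $p=(k-1)/(d-1)$. Evaluate lemma 3(i) at a point t of the unit circle with $|1-t|^2=4p$. This gives
$$\sum_r|g_r|\ge\tfrac12\big[p^{k-1}(1-p)^{d-k}\big]^{1/2}.$$
Now $Np^{k-1}(1-p)^{d-k}$ is the largest probability of a binomial distribution whose variance is at most j. By Chebyshev's inequality that distribution puts mass at least 3/4 on at most $5\sqrt j$ integers. So its largest probability is at least $1/(9\sqrt j)$, and
$$\sum_r|g_r|\ge\tfrac16\,j^{-1/4}N^{-1/2}.$$
Setting $t=1$ shows that $\sum_rg_r\ge0$. Hence the positive $g_r$ sum to at least $\frac1{12}j^{-1/4}N^{-1/2}$.

Next, the orthogonality relation for Krawtchouk polynomials (MacWilliams and Sloane, 1977, chapter 5) states that $\sum_rg_r^2/a_r=1/(2N)$. Call r *far* if $|r-(d-1)/2|>6j^{1/4}\sqrt d$. The numbers $2a_r$ form a binomial distribution, so Chebyshev's inequality gives $\sum_{r\text{ far}}a_r\le1/(288\sqrt j)$. By the Cauchy–Schwarz inequality,
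$$\sum_{r\text{ far}}|g_r|\le\tfrac1{24}\,j^{-1/4}N^{-1/2}.$$

At most $13j^{1/4}\sqrt d$ values of r are not far. Therefore $M\ge1/(312\sqrt{jdN})$. Since $dN=j\binom dj\le j\binom{d+1}k$, the theorem follows. QED.

As k runs from 1 to d, the target's decision tree doubles in size at every step. Yet, up to the factor $j^2$, the number of examples needed rises only until k is near d/2, and then falls symmetrically. The most complex target needs the same order of examples as a single bit.

## 6. Variations

Nothing here conflicts with Wolpert's theorem that all algorithms have the same off-training set error when targets are averaged uniformly. That theorem implies that the gains from overfitting avoidance on some targets are offset by losses on others. It does not say which targets gain. It is usually assumed that the simple ones do. For nearest neighbors the beneficiaries include the target that was chosen to represent maximal complexity.

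This does not make the bias towards parity robust. By theorem 6, each of the first few irrelevant input bits multiplies the number of examples needed by a factor of order d. The proofs also use the uniform sampling distribution and unweighted Hamming distance. I have not determined how much either can be perturbed.

Finally, raising K is a different device from pruning a tree, and these results make no claim about pruning. They also leave open the factor $j^2$ in theorem 6.

## Notes

1. Breaking ties with tags and conditioning on the $(K+1)$'th neighbor are standard devices. See (Devroye et al., 1996) and (Chaudhuri and Dasgupta, 2014).

2. This extra symmetry of even powers of the hypercube is known in graph theory (Miller and Perkel, 1994). Its Fourier counterpart, the reflection in lemma 3(i), is a classical Krawtchouk identity, familiar from the spectrum of the majority function. The upper bound in lemma 3(ii) is a case of the level-1 inequality. For these last two facts see (O'Donnell, 2014, chapter 5).

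3. Given that q is not a training input, the 50 inputs are uniform on the other 31 points. Ten of those are at distance 2 from q and share its parity. Five are at distance 1 and do not. By the argument of lemma 2, the error probability is at most $P(\mathrm{Bin}(50,10/31)\le12)+P(\mathrm{Bin}(50,5/31)\ge13)\approx0.135+0.050$.

4. Log-periodic oscillations whose Fourier coefficients carry a gamma function are familiar in the analysis of algorithms (Flajolet et al., 1995).
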